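\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\nsk}{n_{\mathrm{sk}}}
\newcommand{\ncp}{n_{\mathrm{cp}}}

\title{Learning Group Linear Structural Equation Models\\ at the Polytree Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the skeleton and the CPDAG of a Gaussian linear structural equation model whose $p$ nodes are groups of $l$ variables. For polytrees with edges of strength $\eta$, we determine the minimax sample size of both tasks, up to constant factors and an additive $\log p$. For the CPDAG it is $l+(l\log p)^{1/3}\eta^{-8/3}+(\log p)/(l\eta^4)$, which is not monotone in $l$. We then show that the polytree assumption can be dropped when the coefficient matrices are drawn independently with mean zero and the model is well conditioned. For every DAG, of any maximum degree $\Delta$, two traces of covariance and precision blocks recover the CPDAG in polynomial time, with no faithfulness assumption and no search over conditioning sets. The sample size is the polytree rate plus $l\min\{p,\Delta^2\}$. Groups of size $l\gtrsim\sqrt{\log p}$ suffice for the skeleton, and $l\gtrsim\log p+\sqrt{\Delta\log p}$ for the CPDAG. For dense graphs, the last condition is necessary for polynomial sample size, up to a logarithmic factor.
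\end{abstract}

\section{Introduction}

A linear structural equation model (SEM) expresses each node of a directed acyclic graph (DAG) as a linear function of its parents plus noise. With unrestricted Gaussian noise, the data determine at most the Markov equivalence class of the DAG, which is represented by its CPDAG. The standard guarantees for recovering it, such as those for the PC algorithm \citep{KB}, come with two costs. The algorithms search over conditioning sets, which takes time exponential in the degree. The analyses assume strong faithfulness, which often fails even for randomly drawn coefficients \citep{URBY}.

Polytrees avoid both costs. \citet{LHL} analyzed the method of \citet{RP} and proved that $(\log p)/\rho_{\min}^2$ and $(\log p)/\rho_{\min}^4$ are the sharp sample sizes for the skeleton and the CPDAG, where $\rho_{\min}$ is the weakest edge correlation. They also introduced a group version, in which each node is a vector of up to $l$ variables. For that model they gave the sufficient condition $n\gtrsim(l+\log p)/\eta_{\min}^4$ for CPDAG recovery, where $\eta_{\min}$ is the least canonical correlation on any edge, and no lower bound. They asked whether $\eta_{\min}>0$ is needed, and whether their structure learning results can be carried to more general sparse DAGs.

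This paper addresses both questions in the group model. We first determine the difficulty of learning group polytrees. Let $\eta$ be a lower bound on the root mean square canonical correlation of each edge. Under a condition on adjacent edges that allows $\eta_{\min}=0$, the minimax sample sizes for the skeleton and the CPDAG are
\begin{equation}\label{eq:rates}
\nsk=l+\frac{\sqrt{\log p}}{\eta^2}+\frac{\log p}{l\eta^2},
\qquad
\ncp=l+\frac{(l\log p)^{1/3}}{\eta^{8/3}}+\frac{\log p}{l\eta^4},
\end{equation}
up to constant factors and an additive $\log p$. For $l=1$ these are the rates of \citet{LHL}. For larger groups, testing whether the two ends of a path $i-k-j$ are independent is in general no longer an optimal way to detect a v-structure.

Our main result is that the same sample sizes, plus $l\min\{p,\Delta^2\}$, suffice for an \emph{arbitrary} DAG of maximum degree $\Delta$. The requirements are that its coefficient matrices are independent and centered, the model is well conditioned, and the groups are not too small. With $\Sigma$ the covariance matrix and $\Theta=\Sigma^{-1}$, the method thresholds estimates of
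\begin{equation}\label{eq:traces}
W_{ij}=-\tr(\Theta_{ij}\Sigma_{ji}),
\qquad
V_{ikj}=-\tr(\Theta_{ij}\Sigma_{jj}\Theta_{jk}\Sigma_{ki}).
\end{equation}
In a polytree, $W_{ij}$ is positive on edges and zero elsewhere. Among paths $i-k-j$, the trace $V_{ikj}$ is positive on v-structures and zero elsewhere. In a general DAG, the cycles of the skeleton add further terms. We show that each of them is linear in some family of coefficient matrices, and is therefore small by concentration. The algorithm runs in polynomial time even when the graph has of order $p^2$ edges. We also prove that a condition on the group size cannot be avoided.

A related line of research concerns optimal rates for polytrees with scalar nodes. \citet{WGTAB} and \citet{GWA} obtain such rates under a single strong faithfulness margin, and the latter show that in this setting the rate is that of conditional independence testing. \citet{RISW} study the test of independence between two Gaussian vectors, which underlies $\nsk$. Our orientation statistic resembles the signed triangles of \citet{BDER}. For DAGs over groups, \citet{PK} and \citet{WNR} study constraint-based methods and the faithfulness assumptions that they need.

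Two earlier ideas are closest to our main result. The first is that a causal mechanism is in random position relative to its input, and that traces can exploit this. It is due to \citet{JHS} for two groups, and \citet{EH} used it to order several groups, with an empirical evaluation. Those methods use the shape of the covariance within a group, whereas \eqref{eq:traces} is invariant under all invertible linear maps within groups. The second idea is to combine marginal dependence with dependence given all other nodes. \citet{GPP} used it to learn DAGs in which the parents of each node are independent. We know of no earlier polynomial-time guarantee for exact CPDAG recovery that covers every DAG over Gaussian groups with unrestricted noise covariances.

Section~\ref{sec:model} describes the model and the polytree algorithm. Section~\ref{sec:poly} proves the rates \eqref{eq:rates}. Section~\ref{sec:dag} treats arbitrary DAGs, and Section~\ref{sec:disc} discusses what remains open.

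\section{Group Linear Models and Learning}\label{sec:model}

\subsection{Group Linear Models}

Let $G$ be a DAG on $\{1,\dots,p\}$, where $p\ge10$, with parent sets $Pa(j)$. Each node carries a vector $X_j\in\R^l$, and
\begin{equation}\label{eq:sem}
X_j=\sum_{i\in Pa(j)}B_{ij}^\top X_i+\epsilon_j,\qquad \epsilon_j\sim N(0,I_l)\ \text{independent}.
\end{equation}
We call the $l\times l$ matrix $B_{ij}$ the \emph{mechanism} of the edge $i\to j$, and set $B_{ij}=0$ if there is no such edge. We observe $n$ independent copies of $(T_1X_1,\dots,T_pX_p)$, where the $T_j$ are unknown invertible matrices. This covers all nonsingular noise covariances.

With $B=(B_{ij})$, the precision matrix of \eqref{eq:sem} is $\Theta=\Sigma^{-1}=(I-B)(I-B)^\top$. Subscripts refer to $l\times l$ blocks. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{A}{A'}=\tr(A^\top A')$. The canonical correlations of $X_i$ and $X_j$ are the singular values of $R_{ij}=\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1/2}$.

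\subsection{Markov Equivalence and Polytrees}

A \emph{wedge} $i-k-j$ is a path in the skeleton whose ends are not adjacent. It is a \emph{v-structure} if $i\to k\leftarrow j$. The skeleton and the v-structures determine the CPDAG $C_G$, and the rules of \citet{Meek} compute it from them in polynomial time. A \emph{polytree} is a DAG whose skeleton has no cycle. We do not require it to be connected.

\begin{definition}\label{def:class}
For $\eta,\delta\in(0,1)$, let $\mathcal C(\eta,\delta)$ be the class of models \eqref{eq:sem} on polytrees, with arbitrary $T_j$, such that
\begin{align}
&\|R_{ij}\|\le1-\delta\quad\text{and}\quad\|R_{ij}\|_F^2\ge l\eta^2&&\text{for every edge},\label{eq:edge}\\
&\|R_{ik}R_{kj}\|_F\ge\eta\max\{\|R_{ik}\|_F,\|R_{kj}\|_F\}&&\text{for every wedge }i-k-j.\label{eq:wedge}
\end{align}
\end{definition}

These norms do not depend on the $T_j$. The degrees are unrestricted.

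\begin{remark}
Both lower bounds follow from $\eta_{\min}\ge\eta$. They also hold for some $\eta>0$ whenever the products in \eqref{eq:wedge} are nonzero, even if every edge has rank one. Some condition on the products is needed, because a three-node chain with $R_{ik}R_{kj}=0$ has the distribution of a v-structure. If the group sizes differ, this can happen even when $\eta_{\min}>0$: take $R_{ik}=(\eta,0)$ and $R_{kj}=(0,\eta)^\top$. We therefore compare with the CPDAG bound of \citet{LHL} for equal sizes.
\end{remark}

\subsection{Polytree Learning}

Throughout, put
\[
t=10\log p,\qquad \xi=(l\sqrt t+t)/n .
\]
Our algorithms split the sample into seven batches $0,\dots,6$ of size $m=\lfloor n/7\rfloor$. They first \emph{standardize} the data, multiplying each group by the inverse square root of its sample covariance in batch $0$. Let $\wh\Sigma^{(b)}$ be the uncentered sample covariance of the standardized batch $b$. Define
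\[
\Sigma_{ij|k}=\Sigma_{ij}-\Sigma_{ik}\Sigma_{kk}^{-1}\Sigma_{kj},
\]
and let $\wh\Sigma^{(b)}_{ij|k}$ be $m/(m-l)$ times its sample version. For $k=\emptyset$, these symbols mean $\Sigma_{ij}$ and $\wh\Sigma_{ij}^{(b)}$.

\begin{algo}[Polytrees; tuning constant $\gamma$]\label{alg:poly}\leavevmode
\begin{enumerate}
\item Join $i$ and $j$ if $\ip{\wh\Sigma^{(1)}_{ij|k}}{\wh\Sigma^{(2)}_{ij|k}}>\gamma\xi$ for $k=\emptyset$ and for every node $k\ne i,j$.
\item For each wedge $i-k-j$, form $\wh P=\wh\Sigma^{(1)}_{ik}(\wh\Sigma^{(2)}_{kk})^{-1}\wh\Sigma^{(3)}_{kj}$. Declare a v-structure if $\ip{\wh P}{\wh\Sigma^{(4)}_{ij}}\le\gamma\sqrt{t/n}\,\|\wh P\|_F$.
\item Apply Meek's rules.
\end{enumerate}
\end{algo}

Step 1 is the early-stopping PC algorithm of \citet{LHL} with a different test statistic. Step 2 uses the middle group to predict the direction in which $\Sigma_{ij}$ would point if the wedge were not a v-structure, and tests only that direction.

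\section{Main Results for Group Polytree Learning}\label{sec:poly}

In this section, $a\lesssim b$ means $a\le Cb$. Constants are absolute unless stated otherwise, and may change from line to line.

\subsection{Preliminaries}

We use two standard Gaussian facts; see \citet{BLM} and \citet{Ver}. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{f-\E f}\le e^{L^2/2}$. For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.

Call a random matrix $E$ \emph{$\tau$-sub-Gaussian} if $\E e^{\ip AE}\le e^{\tau^2\|A\|_F^2/2}$ for every fixed $A$. This implies $\E E=0$, and it passes to transposes and submatrices. If the $E_c$ are independent and $\tau$-sub-Gaussian and the $A_c$ are fixed, the definition shows that
\begin{equation}\label{eq:sum}
\textstyle\sum_cA_cE_c\quad\text{is}\quad\tau\,\big\|\sum_cA_cA_c^\top\big\|^{1/2}\text{-sub-Gaussian}.
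\end{equation}
A Haar orthogonal $l\times l$ matrix $O$ is $C/\sqrt l$-sub-Gaussian. Indeed, $O$ is the polar factor of a standard Gaussian matrix $H$, and $\E[H\mid O]=a_lO$ with $a_l\gtrsim\sqrt l$, so Jensen's inequality applies.

\begin{lemma}\label{lem:sg}
Let $E$ be a $\tau$-sub-Gaussian $l\times l$ matrix and $A$ a fixed $l\times l$ matrix. Each of the following holds with probability at least $1-2e^{-t}$:
\[
\text{\rm(a)}\ |\ip AE|\lesssim\tau\sqrt t\|A\|_F,\qquad
\text{\rm(b)}\ \|AE\|_F\lesssim\tau(\sqrt l\|A\|_F+\sqrt t\|A\|),\qquad
\text{\rm(c)}\ \|E\|\lesssim\tau\sqrt{l+t}.
\]
Part {\rm(b)} also holds for $EA$. With $A=I$ it gives $\|E\|_F\lesssim\tau(l+\sqrt t)$.
\end{lemma}

\begin{proof}
Part (a) is the Chernoff bound, and (c) follows from the same bound on a $1/4$-net of the unit sphere. By \citet{HKZ}, a $\tau$-sub-Gaussian vector $x$ and a fixed linear map $L$ satisfy $\|Lx\|\le\tau(\|L\|_F+\sqrt{2t}\|L\|)$ with probability at least $1-e^{-t}$. Apply this to the map $E\mapsto AE$ to get (b).
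\end{proof}

\begin{lemma}\label{lem:cov}
Let $\wh\Gamma$ be the sample covariance of $m\ge C(d+t)$ independent $N(0,\Gamma)$ vectors in $\R^d$, where $\Gamma\succ0$, and let $s=\pm1$. There are a number $\lambda\in[1/2,2]$ and a $C\|\Gamma^s\|/\sqrt m$-sub-Gaussian function $E$ of the sample such that, with probability at least $1-2e^{-t}$,
\[
\wh\Gamma^s=\lambda\Gamma^s+E\qquad\text{and}\qquad\tfrac12\Gamma\preceq\wh\Gamma\preceq2\Gamma .
\]
\end{lemma}

\begin{proof}
Write $\wh\Gamma^s=\Gamma^{s/2}(H^\top H)^s\Gamma^{s/2}$, where $\sqrt mH$ is standard Gaussian. With the stated probability, the singular values of $H$ lie in $[3/4,5/4]$. Define $f(x)$ by clipping $|x|$ to this interval and raising the result to the power $2s$. On that event, $(H^\top H)^s$ equals $F=f((H^\top H)^{1/2})$.

The matrix $F$ is a diagonal block of $f$ applied to $\left(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right)$. For symmetric matrices $A,A'$ with eigenpairs $(a_i,u_i)$ and $(a'_j,u'_j)$,
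\[
\|f(A)-f(A')\|_F^2=\sum_{i,j}(f(a_i)-f(a_j'))^2(u_i^\top u_j')^2\le\mathrm{Lip}(f)^2\|A-A'\|_F^2 .
\]
Hence $F-\E F$ is $C/\sqrt m$-sub-Gaussian. By rotation invariance $\E F=\lambda I$, and $\lambda\in[1/2,2]$ because $f$ takes values in this interval. Take $E=\Gamma^{s/2}(F-\lambda I)\Gamma^{s/2}$.
\end{proof}

Each use of these two lemmas excludes an event of probability at most $2p^{-10}$. Each upper bound below uses them fewer than $1000p^3$ times, so the total is less than $p^{-3}$, and we leave these events implicit. We often apply Lemma~\ref{lem:sg} conditionally. Its conclusion then holds with the realized values of $A$ and $\tau$.

In the next two subsections we condition on batch $0$ and let $\Sigma$ denote the covariance of the standardized data, so that $\frac12I\preceq\Sigma_{jj}\preceq2I$. By Lemma~\ref{lem:cov}, we may replace each sample matrix in Algorithm~\ref{alg:poly} by
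\begin{equation}\label{eq:est}
\wh A=\lambda A+E,\qquad\lambda\in[1/2,2],\quad E\text{ is }C/\sqrt n\text{-sub-Gaussian},
\end{equation}
where $A$ is its population version. This includes $\wh\Sigma_{ij|k}$, which is a block of a sample covariance of $m-l$ independent vectors with the conditional covariance of $(X_i,X_j)$ given $X_k$. Errors from different batches are independent.

\begin{lemma}\label{lem:ip}
Independent $l\times l$ estimates of the form \eqref{eq:est} satisfy
\[
|\ip{\wh A}{\wh A'}-\lambda\lambda'\ip A{A'}|\lesssim\sqrt\xi\,(\|A\|_F+\|A'\|_F)+\xi .
\]
In particular, if $A=A'$, then $\frac18\|A\|_F^2-C\xi\le\ip{\wh A}{\wh A'}\le5\|A\|_F^2+C\xi$.
\end{lemma}

\begin{proof}
The difference equals $\lambda\ip A{E'}+\ip E{\wh A'}$. Apply Lemma~\ref{lem:sg}(a) to both terms, using $\|\wh A'\|_F\lesssim\|A'\|_F+(l+\sqrt t)/\sqrt n$ and $t/n\le\xi$.
\end{proof}

\subsection{Skeleton Recovery}

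\begin{theorem}\label{thm:sk}
Let $\gamma$ be a sufficiently large constant. For every polytree model satisfying \eqref{eq:edge}, Algorithm~\ref{alg:poly} recovers the skeleton with probability at least $1-p^{-3}$, provided that $n\ge C(\delta,\gamma)(\nsk+\log p)$.
\end{theorem}

\begin{proof}
Suppose that $i$ and $j$ are not adjacent. If no path joins them, or their path has a collider, then $\Sigma_{ij}=0$. Otherwise $\Sigma_{ij|k}=0$ for any interior node $k$ of the path. By Lemma~\ref{lem:ip}, the corresponding statistic is at most $\gamma\xi$, so the pair is not joined. The same facts show that each $R_{ab}$ with $a\ne b$ is zero or a product of edge matrices. Hence $\|R_{ab}\|\le1-\delta$.

Suppose now that $i-j$ is an edge. If $k=\emptyset$ or $k$ lies in another component, then $\Sigma_{ij|k}=\Sigma_{ij}$. Otherwise we may assume by symmetry that $j$ lies on the path from $i$ to $k$. Then $R_{ik}=0$ if $j$ is a collider on this path, and $R_{ik}=R_{ij}R_{jk}$ if it is not. Thus $R_{ij}-R_{ik}R_{kj}$ equals $R_{ij}$ or $R_{ij}(I-R_{jk}R_{kj})$. In all cases,
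\[
\|\Sigma_{ij|k}\|_F\ge\tfrac12\delta\|R_{ij}\|_F\ge\tfrac12\delta\sqrt l\,\eta .
\]
By Lemma~\ref{lem:ip}, every statistic for this pair is at least $\delta^2l\eta^2/32-C\xi$. This exceeds $\gamma\xi$, since $\xi/(l\eta^2)\lesssim\nsk/n$.
\end{proof}

\subsection{CPDAG Recovery}

\begin{theorem}\label{thm:cp}
Let $\gamma$ be a sufficiently large constant. For every model in $\mathcal C(\eta,\delta)$, Algorithm~\ref{alg:poly} recovers the CPDAG with probability at least $1-p^{-3}$, provided that $n\ge C(\delta,\gamma)(\ncp+\log p)$.
\end{theorem}

\begin{proof}
Write $\ncp=l+u+v$, where
\begin{equation}\label{eq:uv}
u=(l\log p)^{1/3}\eta^{-8/3},\qquad v=(\log p)/(l\eta^4).
\end{equation}
Then $\sqrt{\log p}/\eta^3=u^{3/4}v^{1/4}\le\ncp$. In particular $\nsk\lesssim\ncp$, so the skeleton is recovered.

Fix a wedge $i-k-j$. Put $A=\Sigma_{ik}$, $H=\Sigma_{kk}^{-1}$, $F=\Sigma_{kj}$, $P=AHF$ and $g=\|P\|_F$. Since $P=\Sigma_{ii}^{1/2}R_{ik}R_{kj}\Sigma_{jj}^{1/2}$, Definition~\ref{def:class} gives
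\[
g\gtrsim\sqrt l\,\eta^2,\qquad \|A\|_F+\|F\|_F\lesssim g/\eta .
\]
Let $\lambda_b,E_b$ be the quantities in \eqref{eq:est} for the estimate from batch $b$. Conditionally on $\wh P$, Lemma~\ref{lem:sg}(a) gives
\begin{equation}\label{eq:test}
\big|\ip{\wh P}{\wh\Sigma_{ij}^{(4)}}-\lambda_4\ip{\wh P}{\Sigma_{ij}}\big|\le\gamma\sqrt{t/n}\,\|\wh P\|_F .
\end{equation}
For a v-structure we have $\Sigma_{ij}=0$, so it is correctly declared.

For any other wedge we have $\Sigma_{ij}=P$. Expand
\[
\wh P=\lambda_1\lambda_2\lambda_3P+E_1\wh H\wh F+\lambda_1AE_2\wh F+\lambda_1\lambda_2AHE_3 .
\]
Because $n\gtrsim l+t$, all factors have bounded operator norm. In each of the last three terms, the displayed $E_b$ is independent of the other factors. Lemma~\ref{lem:sg}(a) therefore gives $\ip{\wh P}P\ge g^2/8-Cg\sqrt{t/n}$. Lemma~\ref{lem:sg}(b), together with $\|\wh F\|_F\lesssim g/\eta+(l+\sqrt t)/\sqrt n$, gives
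\[
\|\wh P\|_F\lesssim g+\frac g\eta\sqrt{\frac ln}+\frac{l^{3/2}}n+\sqrt{\frac tn}.
\]
By \eqref{eq:test}, the wedge is correctly classified if $\lambda_4\ip{\wh P}P>2\gamma\sqrt{t/n}\|\wh P\|_F$. This holds once $n$ is a large multiple of
\[
\frac t{g^2}+\frac{\sqrt{lt}}{g\eta}+\frac{l\,t^{1/3}}{g^{4/3}}
\ \lesssim\ v+\frac{\sqrt{\log p}}{\eta^3}+u\ \lesssim\ \ncp .
\]
All v-structures are thus identified, and Meek's rules return $C_G$.
\end{proof}

\subsection{Information-theoretic Lower Bounds on the Sample Size}

The next lemma will show that Gaussian mechanisms satisfy our conditions on edges and wedges.

\begin{lemma}\label{lem:sv}
Let $l\ge C$, and let $A\in\R^{l\times l}$ have independent $N(0,\theta^2/l)$ entries. With probability at least $1-e^{-cl^2}$, we have $\|A\|_F\le2\theta\sqrt l$, and at least $3l/4$ singular values of $A$ are at least $\theta/20$. Moreover, if two $l\times l$ matrices each have at least $3l/4$ singular values of size at least $a$, their product has at least $l/2$ singular values of size at least $a^2$.
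\end{lemma}

\begin{proof}
Take $\theta=1$, and let $s_i$ be the singular values. The bound on $\|A\|_F$ is Gaussian concentration. The number of $s_i$ below $1/20$ is at most $f=\sum_i(2-20s_i)_+$, which is a $20$-Lipschitz function of the standard Gaussian matrix $\sqrt lA$. By the quarter-circle law, whose density is at most $2/\pi$, we have $\limsup_l\E f/l\le1/(5\pi)<1/8$. Hence $\PP(f>l/4)\le e^{-cl^2}$. The last claim holds because two subspaces of $\R^l$ of dimension at least $3l/4$ meet in dimension at least $l/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds for $p\ge C$, $l\ge1$, $\eta\le c$ and $\delta\le1/2$. If $n\le c\,\nsk$, every skeleton estimator fails with probability at least $1/3$ on some model in $\mathcal C(\eta,\delta)$. If $\log p\le n\le c\,\ncp$, the same is true of every CPDAG estimator.
\end{theorem}

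\begin{proof}
Put $\theta=C_1\eta$, where $C_1$ is a large constant. We choose $c$ afterwards, so $\theta$ is as small as needed.

\subsubsection*{The Case $n\le l/2$}
Split $X_1=(X',X'')$ with $X'\in\R^h$ and $h=\lfloor l/2\rfloor\ge n$. Compare the empty graph with the single edge $1\to2$ that adds $\theta X''$ to the last $l-h$ coordinates of $X_2$. Both models are in the class. In both, let $T_2$ rescale $X_2$ to identity covariance, and let $T_1$ replace $X''$ by $X''+\Lambda^\top X'$. Give $\Lambda$ a prior with independent $N(0,s^2)$ entries.

The $n\times h$ data matrix of $X'$ has full row rank almost surely. Given all the unobserved data, the data of $X''$ are therefore perturbed by a nondegenerate Gaussian whose covariance is proportional to $s^2$. As $s\to\infty$, setting $X''$ to zero in the observed first group changes the law of the observations by $o(1)$ in total variation. After this change the two models give the same law. Hence the average error probability is at least $1/2-o(1)$ for both tasks. From now on we assume $n>l/2$.

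\subsubsection*{A Reduction}
Form $J=\lfloor p/3\rfloor$ disjoint sets of two or three nodes, and leave the other nodes isolated. Let $\mathsf P$ and $\mathsf Q$ be two laws for the data of one set, each a mixture over a prior. Under hypothesis $a$, set $a$ has law $\mathsf P$ and the other sets independently have law $\mathsf Q$. Suppose that some law $\mathsf P'$ satisfies
\begin{equation}\label{eq:red}
\mathrm{TV}(\mathsf P,\mathsf P')\le1/10,\qquad 1+\chi^2(\mathsf P'\|\mathsf Q)\le\sqrt J .
\end{equation}
For disjoint events $\mathcal A_a$, the Cauchy--Schwarz inequality gives
\[
\frac1J\sum_a\PP_a(\mathcal A_a)\le\frac1{10}+\frac1J\sum_a\big(\sqrt J\,\mathsf Q^{\otimes J}(\mathcal A_a)\big)^{1/2}\le\frac1{10}+J^{-1/4}.
\]
It therefore suffices to verify \eqref{eq:red} for hypotheses with distinct targets, whose priors give the class probability at least $9/10$. Below, $X,N_1,N_2$ are independent $n\times l$ standard Gaussian matrices, and $\mathsf P'=\mathsf P$ unless stated otherwise.

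\subsubsection*{Lower Bound for Skeleton Recovery}
Let the data of a pair be $(X,N_1)$ under $\mathsf Q$, and $(X,XA+N_1)$ under $\mathsf P$, where $A/\theta$ is Haar orthogonal. These models are in the class. With $A'$ an independent copy of $A$,
\[
1+\chi^2(\mathsf P\|\mathsf Q)=\E e^{\ip{XA}{XA'}}=\E\det(I-AA'^\top-A'A^\top)^{-n/2}\le\E e^{n\ip A{A'}+2nl\theta^4}.
\]
We have $\ip A{A'}\le l\theta^2$, and $A$ is $C\theta/\sqrt l$-sub-Gaussian. Since $l<2n$, the right side is at most $\exp(C\min\{nl\theta^2,n^2\theta^4\})$. Thus \eqref{eq:red} holds when $l/2<n\le c\,\nsk$.

\subsubsection*{Lower Bound for CPDAG Recovery}
Let the data of a triple be $(X,Y,Z)$, where $Y=XA+N_1$ and
\[
Z=YF+N_2\ \text{ under }\mathsf Q,\qquad Z=(Y-XA)F+N_2\ \text{ under }\mathsf P.
\]
For fixed $A$ and $F$, the first model is a chain. In the second, $Z$ is independent of $X$, so it is a v-structure.

If $\|A\|,\|F\|\le1/4$, the two matrices $R$ on the edges have norm at most $1/2$. They equal $A$ and $F$ up to left and right factors with singular values in $[1/2,2]$. For large $C_1$, both models are therefore in the class if $A=F=\theta I$. They are also in the class if $A$ and $F$ have norm at most $1/4$ and satisfy the conclusions of Lemma~\ref{lem:sv}.

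First take $A=F=\theta I$. Then $1+\chi^2(\mathsf P\|\mathsf Q)=\E e^{\theta^4\|X\|_F^2}\le e^{2nl\theta^4}$. In the notation \eqref{eq:uv}, this settles the case $n\le c_1v$ for some constant $c_1$.

In the remaining case we have $n>l/2$, $n>c_1v$ and $n\le c(l+u+v)$. For small $c$, these give $n\le2cu$ and $u/v\ge c_1/(2c)$. Note the identities
\[
l^2\eta^2=(u/v)^{3/2}\log p,\qquad l/\eta^2=u\,(u/v)^{1/2}.
\]
For small $c$, they show that $n\theta^2\le l$. Together with $n\ge\log p$, they also show that $l^2$ and $l/\theta^2$ exceed any prescribed multiple of $\log p$.

Now give $A$ and $F$ independent $N(0,\sigma^2)$ entries, where $\sigma^2=\theta^2/l$. By Lemma~\ref{lem:sv} and the bound $\PP(\|A\|>1/4)\le2e^{-c'l/\theta^2}$, all triples satisfy the conditions of the class with probability at least $9/10$. Since $n\le2cu$, it remains to find $\mathsf P'$ within $1/10$ of $\mathsf P$ in total variation such that
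\begin{equation}\label{eq:chi}
1+\chi^2(\mathsf P'\|\mathsf Q)\le\exp(Cn^3\theta^8/l).
\end{equation}

We have $\E\|X^\top Y\|_F^2=nl^2+\theta^2nl(n+l+1)\lesssim nl^2$. So for a large constant $C$, the event
\[
\mathcal G=\{\|X\|\le C\sqrt n,\ \|Y\|\le C\sqrt n,\ \|X^\top Y\|_F\le Cl\sqrt n\}
\]
has probability at least $19/20$. Let $\pi$ be the Frobenius projection onto the convex set $\{\|A\|\le3\theta\}$. It is odd and $1$-Lipschitz. Put $\tilde A=\pi(A)1_{\mathcal G}$, and define $\mathsf P'$ by keeping $(X,Y)$ and setting $Z=(Y-X\tilde A)F+N_2$. Then $\mathrm{TV}(\mathsf P,\mathsf P')\le\PP(\tilde A\ne A)\le1/10$.

The pair $(X,Y)$ has the same law under $\mathsf P'$ and $\mathsf Q$, and the conditional laws of $Z$ agree outside $\mathcal G$. So fix $(X,Y)\in\mathcal G$. Under $\mathsf Q$, the $l$ columns of $Z$ are independent $N(0,\Gamma)$ vectors, where $\Gamma=I+\sigma^2YY^\top$. Under $\mathsf P'$ and given $A$, they are independent $N(0,\Gamma^{1/2}(I+D)\Gamma^{1/2})$ vectors, where
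\[
D=\sigma^2\Gamma^{-1/2}\big(X\tilde A\tilde A^\top X^\top-X\tilde AY^\top-Y\tilde A^\top X^\top\big)\Gamma^{-1/2}.
\]
The posterior of $A$ given $(X,Y)$ is Gaussian, with covariance at most $\sigma^2I$ and mean $\bar A=(\sigma^{-2}I+X^\top X)^{-1}X^\top Y$. All expectations below are over this posterior. We need three properties of $D$.
\begin{enumerate}
\item Its rank is at most $2l$, and $\|D\|\le r:=Cn\theta^3/l\le1/2$.
\item It is a $C\sigma^2n$-Lipschitz function of $A$. So with $\bar D=\E D$, the matrix $D-\bar D$ is $\tau$-sub-Gaussian for some $\tau\lesssim\sigma^3n\lesssim r/\sqrt l$.
\item By oddness, $\E\pi(A-\bar A)=0$. Hence $\|\E\pi(A)\|_F\le\|\bar A\|_F\le\sigma^2\|X^\top Y\|_F\lesssim\theta^2\sqrt n$, and
\[
\|\bar D\|_F\lesssim\sigma^2n\,(\theta^2\sqrt l+\theta^2\sqrt n)\lesssim\theta^4n^{3/2}/l .
\]
\end{enumerate}
Let $D'$ be an independent copy of $D$. A Gaussian integral shows that the conditional value of $1+\chi^2$ is $\E\det(I-DD')^{-l/2}$. By the first property,
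\[
-\log\det(I-DD')=\sum_{k\ge1}\frac{\tr((DD')^k)}k\le\ip D{D'}+2lr^4 .
\]
Apply the second property to $D$, using $\|D'\|_F^2\le2lr^2$, and then to $D'$. This gives
\[
\log\E e^{l\ip D{D'}/2}\le\frac{l^3\tau^2r^2}4+\Big(\frac l2+\frac{l^2\tau^2}8\Big)\|\bar D\|_F^2\lesssim l^2r^4+l\|\bar D\|_F^2 .
\]
Finally, $l\|\bar D\|_F^2\lesssim n^3\theta^8/l$ by the third property, and $l^2r^4\lesssim(n^3\theta^8/l)(n\theta^4/l)\le n^3\theta^8/l$. This proves \eqref{eq:chi}.
\end{proof}

\begin{remark}
For small $\eta$, the rate $\ncp$ first decreases and then increases with $l$. Its minimum has order $\sqrt{\log p}/\eta^3$ and is attained at $l\asymp\sqrt{\log p}/\eta$. By comparison, the ends of a chain can have canonical correlations $\eta^2$. The skeleton lower bound, with $\eta^2$ in place of $\eta$, shows that locating such a dependence from the pairs $(X_i,X_j)$ alone requires $n\gtrsim\sqrt{\log p}/\eta^4$. Using the middle group thus saves a factor of $1/\eta$.
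\end{remark}

\section{Extension to Arbitrary DAGs}\label{sec:dag}

Let $G$ now be any DAG whose degrees are at most $\Delta$, where $1\le\Delta<p$. Fix $\eta\in(0,1]$ and $K,M\ge1$. In Sections~\ref{sec:pop} and~\ref{sec:samp}, constants may depend on $K$ and $M$, and on nothing else.

\subsection{Independent Mechanisms and the Two Traces}\label{sec:pop}

In this subsection, $\Sigma$ and $\Theta$ refer to the coordinates of \eqref{eq:sem}.

\begin{definition}\label{def:ind}
The model has \emph{independent mechanisms} if the matrices $B_{ij}$ on the edges are independent and $\sigma$-sub-Gaussian, where $\sigma=K\eta/\sqrt l$. They are drawn once, before the data. A realization is \emph{regular} if
\begin{enumerate}
\item[(i)] $M^{-1}I\preceq\Sigma\preceq MI$;
\item[(ii)] $\|B_{ij}\|_F^2\ge l\eta^2$ for every edge $i\to j$;
\item[(iii)] $\|B_{jk}B_{ik}^\top\|_F^2\ge l\eta^4$ for every v-structure $i\to k\leftarrow j$.
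\end{enumerate}
\end{definition}

\begin{remark}
The laws of the mechanisms are unknown and may differ between edges. Examples are arbitrary entries of size at most $\sigma$ with independent random signs, and fixed matrices of norm $O(\eta)$ multiplied by independent Haar rotations.

For independent $N(0,\theta^2/l)$ entries and $l\ge C\log p$, Lemma~\ref{lem:sv} gives (ii) and (iii) with $\eta=\theta/40$, with high probability. In that case also $\|B\|\lesssim\theta\sqrt\Delta$ with high probability \citep{BvH}. So (i) holds for every DAG if $\theta\sqrt\Delta$ is a small constant, and for every DAG of bounded depth if it is any constant.
\end{remark}

The traces \eqref{eq:traces} can be written as
\[
W_{ij}=-\ip{\Theta_{ji}}{\Sigma_{ji}}=W_{ji},\qquad
V_{ikj}=-\ip{\Theta_{ji}}{\Sigma_{jj}\Theta_{jk}\Sigma_{ki}} .
\]
They are unchanged by the maps $X_j\mapsto T_jX_j$, which send $\Sigma_{ij}$ to $T_i\Sigma_{ij}T_j^\top$ and $\Theta_{ij}$ to $T_i^{-\top}\Theta_{ij}T_j^{-1}$. The next result shows that they behave as they do on a polytree.

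\begin{proposition}\label{prop:pop}
Suppose that the mechanisms are independent and $l\ge\sqrt{\log p}$. Outside an event of probability at most $1000p^{-7}$, every realization satisfying {\rm(i)} has the following properties.
\begin{enumerate}
\item[\rm(a)] For $i\ne j$, the blocks $B_{ij}$, $\Sigma_{ij}$ and $\Theta_{ij}$ have Frobenius norm $O(\sqrt l\,\eta)$. If $l\ge\log p$, they have operator norm $O(\eta)$.
\item[\rm(b)] If $i$ and $j$ are not adjacent, then $|W_{ij}|\lesssim\eta^2\sqrt t$. If $i\to j$, then both $W_{ij}$ and $\ip{B_{ij}}{\Sigma_{ij}}$ equal $\|\Sigma_{ii}^{1/2}B_{ij}\|_F^2+O(\eta^2\sqrt t)$.
\item[\rm(c)] If $l\ge\log p$, then for every wedge $i-k-j$,
\[
V_{ikj}=V^*_{ikj}+O(\eta^4\sqrt{\Delta t}),\qquad
V^*_{ikj}=\|\Sigma_{jj}^{1/2}B_{jk}B_{ik}^\top\Sigma_{ii}^{1/2}\|_F^2 .
\]
\end{enumerate}
\end{proposition}

Note that $V^*_{ikj}=0$ unless the wedge is a v-structure.

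\begin{proof}
Label the nodes in a topological order. Then $\Sigma_{ab}$ depends only on the mechanisms of edges into nodes $1,\dots,\max\{a,b\}$. For $i<j$,
\begin{equation}\label{eq:blocks}
\Sigma_{ij}=\sum_{a\in Pa(j)}\Sigma_{ia}B_{aj},\qquad
\Theta_{ij}=-B_{ij}+\Psi_{ij},\qquad
\Psi_{ij}=\sum_{c>j}B_{ic}B_{jc}^\top .
\end{equation}
We repeatedly choose a family of \emph{free} mechanisms, condition on all the others, and apply \eqref{eq:sum} and Lemma~\ref{lem:sg}. We never condition on (i). We use it only afterwards, to bound the resulting right sides, through the fact that all submatrices of $\Sigma$, $\Theta$ and $B$ then have norm $O(1)$.

\emph{Part (a).} Let $i<j$. With $(B_{aj})_a$ free, $\Sigma_{ij}$ is sub-Gaussian with constant $\sigma\|\Sigma_{i,Pa(j)}\|\lesssim\sigma$. With $(B_{jc})_c$ free, $\Psi_{ij}$ is sub-Gaussian with constant at most $\sigma\|B_{i\cdot}\|\lesssim\sigma$, where $B_{i\cdot}$ is the $i$th block row of $B$. Apply Lemma~\ref{lem:sg}(b) and (c) to these two matrices and to $B_{ij}$.

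\emph{Part (b).} Let $i<j$, so that $W_{ij}=\ip{B_{ij}}{\Sigma_{ij}}-\ip{\Psi_{ij}}{\Sigma_{ij}}$. The block $\Sigma_{ij}$ does not depend on $(B_{jc})_c$. With this family free,
\[
|\ip{\Psi_{ij}}{\Sigma_{ij}}|\lesssim\sigma\sqrt t\,\|\Sigma_{ij}\|_F\lesssim\eta^2\sqrt t .
\]
This settles the case of non-adjacent nodes. If $i\to j$, then
\[
\ip{B_{ij}}{\Sigma_{ij}}=\|\Sigma_{ii}^{1/2}B_{ij}\|_F^2+\Big\langle B_{ij},\sum_{a\in Pa(j)\setminus\{i\}}\Sigma_{ia}B_{aj}\Big\rangle .
\]
With $(B_{aj})_{a\ne i}$ free, the last term is $O(\sigma\sqrt t\|B_{ij}\|_F)=O(\eta^2\sqrt t)$.

\emph{Part (c).} Here $i$ and $j$ may come in either order. They are not adjacent, so $\Theta_{ji}=\sum_cB_{jc}B_{ic}^\top$, where $c$ runs over their common children. Let $h=\max\{i,j,k\}$. Write $\Phi_>$, $\Phi_\le$ and $\Phi_<$ for the parts of this sum with $c>h$, $c\le h$ and $c<h$. When its matrices $B_{ic}$ are free, each part is sub-Gaussian with constant at most $\sigma\|B_{j\cdot}\|$, and $\|B_{j\cdot}\|\lesssim\sqrt\Delta\,\eta$ by (a). In particular, each part has Frobenius norm $O(\sqrt{\Delta l}\,\eta^2)$.

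Consider the following inner products and their free families.
\begin{align*}
e_1&=\big\langle\Phi_>,\ \Sigma_{jj}\Theta_{jk}\Sigma_{ki}\big\rangle,&&(B_{ic})_{c>h};\\
e_2&=\big\langle\Psi_{jk},\ \Sigma_{jj}\Phi_\le\Sigma_{ik}\big\rangle,&&(B_{kc})_{c>k};\\
e_3&=\big\langle\textstyle\sum_{a\in Pa(k)\setminus\{i,j\}}B_{ak}^\top\Sigma_{ai},\ B_{jk}^\top\Sigma_{jj}\Phi_\le\big\rangle,&&(B_{ak})_{a\ne i,j};\\
e_4&=\big\langle B_{ik}^\top,\ B_{jk}^\top\Sigma_{jj}\Phi_<\Sigma_{ii}\big\rangle,&&B_{ik};\\
e_5&=\big\langle\Phi_\le,\ \Sigma_{jj}B_{jk}B_{jk}^\top\Sigma_{ji}\big\rangle,&&(B_{ic})_{\max\{i,j\}<c\le k}.
\end{align*}
If the wedge is not a v-structure, then $k<\max\{i,j\}=h$. All common children come after $h$, so $V_{ikj}=-e_1$, and the other four terms are not needed.

If the wedge is a v-structure, then $h=k$. Substituting $\Theta_{jk}=-B_{jk}+\Psi_{jk}$ gives
\[
V_{ikj}=-e_1-e_2+\ip{\Phi_\le}{\Sigma_{jj}B_{jk}\Sigma_{ki}} .
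\]
Now substitute $\Sigma_{ki}=\sum_{a\in Pa(k)}B_{ak}^\top\Sigma_{ai}$. The terms with $a\ne i,j$ give $e_3$, and $a=j$ gives $e_5$. Since $\Phi_\le=B_{jk}B_{ik}^\top+\Phi_<$, the term $a=i$ gives $V^*_{ikj}+e_4$. Thus
\[
V_{ikj}=V^*_{ikj}-e_1-e_2+e_3+e_4+e_5 .
\]

In each of the five inner products, the first argument is linear in the free family, and the second argument does not depend on that family. For the blocks of $\Sigma$, this follows from the topological order. For $\Theta_{jk}$, it holds because this block involves only edges out of $j$ and $k$.

In $e_1$ and $e_5$, the first argument has sub-Gaussian constant $O(\sigma\sqrt\Delta\,\eta)$, and the second has Frobenius norm $O(\sqrt l\,\eta^2)$. In $e_2$, $e_3$ and $e_4$, these two quantities are $O(\sigma)$ and $O(\sqrt{\Delta l}\,\eta^3)$. By Lemma~\ref{lem:sg}(a), each of the five terms is $O(\sigma\eta^3\sqrt{\Delta lt})=O(\eta^4\sqrt{\Delta t})$.
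\end{proof}

\subsection{Skeleton and CPDAG Recovery}\label{sec:samp}

Both traces use only the $j$th block row of $\Theta$, which we estimate by inverting a local covariance matrix. We split and standardize the data as before.

\begin{algo}[Arbitrary DAGs; inputs $\eta$ and $M$]\label{alg:dag}\leavevmode
\begin{enumerate}
\item Let $\mathcal N_j$ consist of $j$ and all $i$ with $\ip{\wh\Sigma^{(1)}_{ij}}{\wh\Sigma^{(2)}_{ij}}>l\eta^2/(256M^2)$. Put $S_j=\bigcup_{i\in\mathcal N_j}\mathcal N_i$.
\item Let $\wh\Theta^{(b)}_{ji}$ be the $(j,i)$ block of $(\wh\Sigma^{(b)}_{S_jS_j})^{-1}$ if $i\in S_j$, and zero otherwise.
\item For each unordered pair, join $i$ and $j$ if $-\ip{\wh\Theta^{(3)}_{ji}}{\wh\Sigma^{(4)}_{ji}}>l\eta^2/8$.
\item Declare a wedge $i-k-j$ a v-structure if $-\ip{\wh\Theta^{(3)}_{ji}}{\wh\Sigma^{(4)}_{jj}\wh\Theta^{(5)}_{jk}\wh\Sigma^{(6)}_{ki}}>l\eta^4/32$.
\item Apply Meek's rules.
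\end{enumerate}
\end{algo}

Either order of $i$ and $j$ may be used in Steps 3 and 4. Steps 1--4 take $O(np^2l^2+p^4l^3)$ arithmetic operations, whatever the graph.

\begin{theorem}\label{thm:dag}
Let $G$ be any DAG with degrees at most $\Delta$ and independent mechanisms. There is a constant $C=C(K,M)$ such that, with probability at least $1-p^{-3}$ over the mechanisms and the data, the following holds whenever the realization is regular.
\begin{enumerate}
\item Algorithm~\ref{alg:dag} recovers the skeleton if
\[
l\ge C\sqrt{\log p}\qquad\text{and}\qquad n\ge C\big(\nsk+\log p+l\min\{p,\Delta^2\}\big).
\]
Condition {\rm(iii)} is not needed for this part.
\item Algorithm~\ref{alg:dag} recovers the CPDAG if
\[
l\ge\log p+C\sqrt{\Delta\log p}\qquad\text{and}\qquad n\ge C\big(\ncp+l\min\{p,\Delta^2\}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses of the second part imply those of the first, up to the value of $C$. Fix a regular realization for which Proposition~\ref{prop:pop} holds. In the coordinates of \eqref{eq:sem} we have $\Sigma_{aa}\succeq I$ for every $a$. With $\varepsilon=10^{-3}$, conditions (ii) and (iii) and the bounds on $l$ therefore give
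\begin{align}
W_{ij}&\ge(1-\varepsilon)l\eta^2\ \text{ on edges},&|W_{ij}|&\le\varepsilon l\eta^2\ \text{ on other pairs},\label{eq:gapW}\\
V_{ikj}&\ge(1-\varepsilon)l\eta^4\ \text{ on v-structures},&|V_{ikj}|&\le\varepsilon l\eta^4\ \text{ on other wedges},\label{eq:gapV}
\end{align}
where \eqref{eq:gapV} uses the hypotheses of the second part. For an edge $i\to j$, we also have $\ip{B_{ij}}{\Sigma_{ij}}\ge\|B_{ij}\|_F^2/2$, and hence $\|\Sigma_{ij}\|_F\ge\sqrt l\,\eta/2$.

Next, writing $-j$ for all nodes other than $j$, we have
\[
\Sigma_{-j,j}=-(\Theta_{-j,-j})^{-1}\Theta_{-j,j}\Sigma_{jj},\qquad
\Theta_{-j,j}=-B_{-j,j}-(I-B)_{-j,\cdot}B_{j\cdot}^\top .
\]
By (i) and Proposition~\ref{prop:pop}(a), it follows that
\begin{equation}\label{eq:energy}
\sum_{i\ne j}\|\Sigma_{ij}\|_F^2\lesssim\|B_{\cdot j}\|_F^2+\|B_{j\cdot}\|_F^2\lesssim\Delta l\eta^2 .
\end{equation}

Now condition on batch $0$. By Lemma~\ref{lem:cov} and (i), the standardized group $j$ is the image of $X_j$ under a matrix with singular values in $[(2M)^{-1/2},(2M)^{1/2}]$. We pass to these coordinates. The traces do not change, and the norms of blocks of $\Sigma$ and $\Theta$ change by a factor of at most $2M$. The bound on $n$ makes $\xi$ an arbitrarily small multiple of $l\eta^2$.

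\emph{Steps 1 and 2.} By Lemma~\ref{lem:ip}, the statistic of an edge in Step 1 is at least $l\eta^2/(128M^2)-O(\xi)$. So $\mathcal N_j$ contains all neighbors of $j$. By the same lemma, every $i\in\mathcal N_j\setminus\{j\}$ has $\|\Sigma_{ij}\|_F^2\gtrsim l\eta^2$. Then \eqref{eq:energy} gives $|\mathcal N_j|\lesssim\Delta$, and so $|S_j|\lesssim\min\{p,\Delta^2\}$.

The set $S_j$ contains all nodes within distance two of $j$, so $\Theta_{ji}=0$ for $i\notin S_j$. By the Schur complement formula, the $j$th block row of $(\Sigma_{S_jS_j})^{-1}$ is therefore $\Theta_{j,S_j}$. Condition on batches $1$ and $2$. Lemma~\ref{lem:cov} applies with $d=l|S_j|$. Hence all estimates in Steps 3 and 4 have the form \eqref{eq:est}, with independent errors within each statistic.

\emph{Step 3.} By Lemma~\ref{lem:ip} and Proposition~\ref{prop:pop}(a), the statistic equals $\mu W_{ij}+O(\sqrt{\xi l}\,\eta+\xi)$ for some $\mu\in[1/4,4]$. By \eqref{eq:gapW}, the skeleton is recovered.

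\emph{Step 4.} Here $l\gtrsim t$, so each error matrix has norm $O(\sqrt{l/n})$. The three off-diagonal factors in $V_{ikj}$ and their estimates thus have norm $O(\eta+\sqrt{l/n})$, and all four factors have norm $O(1)$. Replace the estimates $\lambda A+E$ by $\lambda A$, one at a time. Each replacement changes the statistic by the inner product of one error with a product of three factors independent of it. At least two of those factors are off-diagonal. By Lemma~\ref{lem:sg}(a), the statistic equals $\mu V_{ikj}$ for some $\mu\in[1/16,16]$, up to an error of order
\[
\sqrt{\frac tn}\cdot\sqrt l\,\Big(\eta^2+\frac ln\Big)\ \lesssim\ l\eta^4\Big\{\Big(\frac vn\Big)^{1/2}+\Big(\frac un\Big)^{3/2}\Big\},
\]
with $u$ and $v$ as in \eqref{eq:uv}. For large $C$ this is at most $\varepsilon l\eta^4$. By \eqref{eq:gapV}, every wedge is classified correctly, and Meek's rules return $C_G$.
\end{proof}

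\begin{remark}
For bounded $\Delta$, these sample sizes are the minimax rates for polytrees. In general, (i) and (ii) force the maximum degree to be $O(\eta^{-2})$, because each block row and block column of $B$ has squared Frobenius norm $O(l)$. The sample size for the CPDAG is thus always $O((l+\log p)/\eta^4)$, which is the bound that \citet{LHL} gave for polytrees.
\end{remark}

\subsection{Information-theoretic Lower Bound on the Group Size}

In Theorem~\ref{thm:dag}, the group size needed for the skeleton does not depend on the degree, while that for the CPDAG does. We show that this difference is real. The proof uses the fact that a Wishart prior has independent coefficients in every ordering of the nodes, which is familiar from \citet{GH}.

\begin{theorem}\label{thm:size}
Let $M=4$, $K=60$ and $\eta=1/(400\sqrt p)$. Suppose that $p\ge C$, $l^2\ge C\log p$ and
\[
1\le n\le4^{(p-6)/l^2-1}.
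\]
For every CPDAG estimator there is a model with independent mechanisms such that, with probability at least $1/2$, the realization is regular and the estimator is wrong.
\end{theorem}

\begin{proof}
Let $\nu=100pl$, and let $\nu\Theta_*$ be a $pl\times pl$ Wishart matrix with $\nu$ degrees of freedom and identity scale. Let $\PP_*$ be the joint law of $\Theta_*$ and $n$ observations from $N(0,\Theta_*^{-1})$.

For $S\subseteq\{3,\dots,p\}$, order the nodes as $S$, then $1$, then $2$, then the rest. Let $G_S$ be the complete DAG in this order with the edge $1\to2$ removed. Its v-structures are $1\to c\leftarrow2$ for $c\notin S\cup\{1,2\}$. So the $2^{p-2}$ events $\mathcal A_S$ that the estimator returns $C_{G_S}$ are disjoint. Fix an $S$ with $\PP_*(\mathcal A_S)\le2^{2-p}$.

In this order, write $\Theta_*=UU^\top$ with $U$ upper triangular with positive diagonal. By Bartlett's decomposition, the entries of $U$ are independent, and those above the diagonal are $N(0,1/\nu)$. Let $U^0$ be $U$ with the block $U_{12}$, belonging to nodes $1$ and $2$, set to zero. Let $\PP_S$ be the law under which the data have precision matrix $U^0U^{0\top}$. This is the model \eqref{eq:sem} on $G_S$ with
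\[
T_a=U_{aa}^{-\top},\qquad B_{ab}=-U_{aa}^{-1}U^0_{ab}\quad(a\ne b).
\]

With probability $1-o(1)$ as $p\to\infty$, the singular values of $U$ lie in $[0.8,1.2]$ and $\|U_{12}\|\le0.1$. The singular values of $U^0$ then lie in $[0.7,1.3]$, and so do those of its diagonal blocks, by triangularity. This gives (i). Lemma~\ref{lem:sv}, with $\theta=\sqrt{l/\nu}=40\eta$, gives (ii) and (iii) with probability $1-o(1)$. Given diagonal blocks with singular values in this range, the mechanisms are independent and $60\eta/\sqrt l$-sub-Gaussian.

Let $\mathcal H$ be the event $\|U_{12}\|_F\le1/(10\sqrt n)$, which is independent of $U^0$. The hypotheses imply $l\le p$. Bounding each entry of $U_{12}$ separately, we get
\[
\PP_*(\mathcal H)\ge\PP\big(|N(0,1)|\le\sqrt{p/(nl)}\big)^{l^2}\ge(4n)^{-l^2/2}\ge2^{6-p}.
\]
Hence $\PP_*(\mathcal A_S\mid\mathcal H)\le1/16$.

Given $U$, the Kullback--Leibler divergence of the sample law for $U^0$ from that for $U$ is $\frac n2\tr(U_{12}^\top\Sigma^0_{11}U_{12})$, where $\Sigma^0=(U^0U^{0\top})^{-1}$. On $\mathcal H$ this is at most $1/50$, provided that $\|\Sigma^0\|\le4$. Pinsker's inequality now gives
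\[
\PP_S(\mathcal A_S)\le\tfrac1{16}+\tfrac1{10}+o(1).
\]
So with $\PP_S$-probability at least $1/2$, the diagonal blocks are in the stated range, the realization is regular, and the estimator is wrong. By averaging, the same bound holds conditionally on some fixed diagonal blocks in that range.
\end{proof}

For these dense graphs, Theorem~\ref{thm:dag} recovers the CPDAG from polynomially many samples once $l\ge C\sqrt{p\log p}$. If $C\sqrt{\log p}\le l=o(\sqrt{p/\log p})$, it still recovers the skeleton from polynomially many samples, while no estimator does so for the CPDAG.

\section{Discussions}\label{sec:disc}

Groups of variables change structure learning in two ways. On polytrees, orientation can be cheaper than the independence test usually used for it, and the least canonical correlation need not be positive. On general DAGs with independent mechanisms, the contributions of cycles average out in the traces \eqref{eq:traces}, so neither a faithfulness assumption nor an exponential search is needed.

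Several questions remain. The polytree bounds differ by an additive $\log p$. The lower bounds are proved for $\mathcal C(\eta,\delta)$, and we do not claim them for the smaller class with $\eta_{\min}\ge\eta$ or for the random models of Definition~\ref{def:ind}. For general DAGs, we do not know whether the term $l\min\{p,\Delta^2\}$ can be reduced, or whether the spectral condition (i) can be replaced by a local one. Finally, Theorem~\ref{thm:dag} holds for every graph but only for typical coefficients, and its proof relies on the mechanisms being centered. It would be interesting to know whether polynomial time remains possible when they are small random perturbations of arbitrary matrices.

\end{document}
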